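# Fourth-Order Error Floors for Actor-Critic Methods with Multi-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic with a projected neural critic of any depth is known to bring the average squared gradient down to $\tilde O(T^{-1/2})+O(\epsilon)+\tilde O(m^{-1/2})$ in $T$ steps, where $m$ is the width and $\epsilon$ is the critic's approximation error. That result assumes that the map from weights to value functions is quantitatively injective. We show that the same updates, with a larger critic step and no injectivity or eigenvalue assumption, achieve $O(T^{-1/2})+O(\epsilon^4+\zeta^4)+\tilde O(m^{-2})$. Here $\zeta$ is the error with which the network's tangent features represent the derivative of the occupation measure, a function the algorithm never estimates. More precisely, the error floor is $(\epsilon^2+1/m)(\epsilon^2+1/m+\zeta^2)$ up to logarithms, and we prove a matching lower bound. Under a weakened eigenvalue condition, the same rate and floor hold with proportional step-sizes.

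## 1 Introduction

*Actor-Critic (AC)* algorithms train a policy by gradient steps while a second model learns its $Q$-function by *Temporal Differences (TD)* (Konda & Tsitsiklis (1999); Sutton et al. (1999)). An imperfect critic biases the gradient. Convergence theorems therefore contain, next to a term that decays with the number $T$ of iterations, an *error floor* that further training does not remove.

For linear critics, Wu et al. (2020) proved the rate $\tilde O(T^{-2/5})$ with two timescales. Chen et al. (2021), Olshevsky & Gharesifard (2023) and Chen & Zhao (2023) reached $\tilde O(T^{-1/2})$ with proportional step-sizes. Networks with one hidden layer were treated by Wang et al. (2019) and Cayci et al. (2022), using nested loops.

The closest work to ours is Tian, Paschalidis & Olshevsky (2023), which analyzes a single-loop method with a critic of arbitrary depth. Under Markov sampling, their Theorem 3.1 bounds the average squared gradient by
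$$O\big(T^{-1/2}\log^2T\big)+O(\epsilon)+\tilde O\big(m^{-1/2}\big).$$
Chen et al. (2026) carried the $\tilde O(T^{-1/2})$ rate over to average rewards and continuous spaces. For a fixed policy, Ke et al. (2024) analyzed deep TD assuming only that the smallest *nonzero* eigenvalue of the feature covariance is bounded below. Their bound contains the squared approximation error and a width term $\tilde O(m^{-1/2})$. Ganesh et al. (2025), Kumar et al. (2026) and Hamza & Chen (2026) study a different criterion, the optimality gap, for other AC algorithms.

The usual proof bounds the actor's bias by the critic's error, so it cannot give a floor below order $\epsilon^2$. Smaller biases have been obtained by changing the algorithm, either through policy-dependent compatible features (Wang et al. (2024)) or through additional estimators combined in a doubly robust way (Kallus & Uehara (2020); Xu et al. (2021)).

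Our main contribution is to show that the unmodified algorithm already has a bias that is a *product* of two errors. To our knowledge, this is the first such guarantee for a single neural TD critic. Table 1 gives a comparison.

Table 1: Bounds on the average squared gradient for single-loop AC under Markov sampling. Here $\eta=\tilde O(m^{-1/2})$ for smooth activations, and $\zeta=O(1)$ always.

| Reference | Critic | Step-sizes | Eigenvalues bounded below | Rate | Floor |
|---|---|---|---|---|---|
| Wu et al. (2020) | Linear | Two-timescale | All | $\tilde O(T^{-2/5})$ | $\epsilon$ |
| Chen & Zhao (2023) | Linear | Proportional | All | $\tilde O(T^{-1/2})$ | $\epsilon$ |
| Tian et al. (2023) | Any depth | Proportional | All | $O(T^{-1/2}\log^2T)$ | $\epsilon+\eta$ |
| Theorem 3.1 | Any depth | Two-timescale | None | $O(T^{-1/2})$ | $\epsilon^4+\zeta^4+\eta^4$ |
| Theorem 3.2 | Any depth | Proportional | Nonzero ones | $O(T^{-1/2})$ | $(\epsilon^2+\eta^2)(\epsilon^2+\eta^2+\zeta^2)$ |

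The main tool is a duality identity that expresses the bias, up to a product of errors, as a linear function of the mean TD update. The TD updates themselves add up to a bounded displacement, plus whatever the projection removes. We show that the removed part is quadratic in the approximation error.

## 2 Preliminaries

This section fixes the notation and lists the assumptions.

### 2.1 Markov Decision Processes

Let $(S,A,P_{\rm env},r,\gamma)$ be a finite discounted MDP with start distribution $\nu$, which may be a point mass. We write $x=(s,a)\in X=S\times A$. A policy $\pi_\theta$ induces transition matrices $P'_\theta$ on $S$ and $P_\theta$ on $X$, with stationary distributions $\mu'_\theta$ and $\mu_\theta(s,a)=\mu'_\theta(s)\pi_\theta(a|s)$. Its $Q$-function is $Q^*_\theta=(I-\gamma P_\theta)^{-1}r$. We use $\|\cdot\|$ for the Euclidean norm, and set
$$\langle f,g\rangle_\theta=\sum_x\mu_\theta(x)f(x)g(x),\qquad \|f\|_\theta^2=\langle f,f\rangle_\theta .$$

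**Assumption 2.1** (Bounded reward). *We have $\|r\|_\infty\le r_{\max}$.*

### 2.2 The Policy Gradient Theorem

Let $\phi_\theta(x)=\sum_{k\ge0}\gamma^k\Pr_\theta(x_k=x)$ be the discounted occupation measure started from $\nu$. Let $\psi_\theta(s,a)=\nabla\ln\pi_\theta(a|s)$. The objective is $V^*_\theta=\sum_x\phi_\theta(x)r(x)$, and its gradient is $\sum_x\phi_\theta(x)\psi_\theta(x)Q^*_\theta(x)$ (Sutton et al. (1999)).

We call the vector-valued function
$$h_\theta(x)=\nabla_\theta\phi_\theta(x)/\mu_\theta(x)$$
the *adjoint function*. It does not depend on the reward. It is a discounted relative of the log-derivative of the stationary distribution studied by Morimura et al. (2010).

### 2.3 Parameterized Value Function and Policy

**Assumption 2.2** (Smooth policy). *All probabilities $\pi_\theta(a|s)$ are positive. For each $x$, the map $\theta\mapsto\psi_\theta(x)$ is bounded by $L_\pi$ and is $L_\pi$-Lipschitz.*

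The critic $Q(x,w)$ is a network with $K$ hidden layers $x^{(k)}=m^{-1/2}\sigma(w^{(k)}x^{(k-1)})$ of width $m$. Its output is $\mathbf b^Tx^{(K)}$ for a fixed vector $\mathbf b$. We condition on the initial weights $w_0$ throughout, and define
$$W=\{w:\|w-w_0\|\le\sigma_w\},\qquad J(x)=\nabla_wQ(x,w_0).$$
The symbols $Q(w)$ and $Ju$ denote the functions $x\mapsto Q(x,w)$ and $x\mapsto J(x)^Tu$. We need only one property of the architecture.

**Assumption 2.3** (Near-linearity). *There are $L\ge1$ and $\eta\le1$ such that, for all $x\in X$ and $w,w'\in W$,*
$$\|J(x)\|\le L,\qquad\|\nabla_wQ(x,w)-J(x)\|\le\eta,$$
$$|Q(x,w)-Q(x,w')-J(x)^T(w-w')|\le\eta\|w-w'\|.$$

The third inequality is the second integrated along a segment. For fixed depth and radius, the assumption holds with high probability in two standard cases.

- *Smooth activations.* With Gaussian weights, $Q(x,\cdot)$ is $O(1)$-Lipschitz on $W$ and its gradient is $\tilde O(m^{-1/2})$-Lipschitz there (Liu et al. (2020); Tian et al. (2023), Lemma C.1, where the output carries an extra factor $m^{-1/2}$). Hence $\eta=\tilde O(m^{-1/2})$.
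- *ReLU.* In the networks of Allen-Zhu et al. (2019), weights have variance $2/m$. By their Theorem 5(a), perturbations of spectral norm at most $\omega\le1/\mathrm{poly}(K,\log m)$ change the gradient by a relative amount $\tilde O(\omega^{1/3}K^3)$. After rescaling to unit variance, $W$ corresponds to $\omega=O(m^{-1/2})$. Hence $\eta=\tilde O(m^{-1/6})$.

### 2.4 Neural Actor-Critic

We study the algorithm of Tian et al. (2023), with constant step-sizes $0<\alpha\le\beta\le1$:
$$w_{t+1}=\mathbf{Proj}_W\{w_t+\beta\,\delta_t\nabla_wQ(x_t,w_t)\},\qquad
\theta_{t+1}=\theta_t-\frac{\alpha}{1-\gamma}Q(\hat x_t,w_t)\psi_{\theta_t}(\hat x_t),\tag{1}$$
where $\delta_t=r(x_t)+\gamma Q(x'_t,w_t)-Q(x_t,w_t)$. We keep their sign convention, in which $V^*_\theta$ is minimized.

Given $s_t$, one draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, $s'_t\sim P_{\rm env}(\cdot|s_t,a_t)$ and $a'_t\sim\pi_{\theta_t}(\cdot|s'_t)$. The pair $\hat x_t\sim(1-\gamma)\phi_{\theta_t}$ comes from an independent rollout of geometric length. Under *Markov sampling*, $s_{t+1}=s'_t$. Under *i.i.d. sampling*, $s_t$ is drawn afresh from $\mu'_{\theta_t}$. All our results cover both schemes.

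#### 2.4.1 Approximation Errors

Fix any $\kappa\in[0,\sigma_w]$. This number appears only in the analysis, where it divides the radius between two approximation problems:
$$\epsilon=\sup_\theta\ \min_{\|w-w_0\|\le\sigma_w-\kappa}\|Q(w)-Q^*_\theta\|_\infty,\qquad
\zeta=\sup_{\theta,\ \|v\|=1}\ \min_{\|u\|\le\kappa}\|v^Th_\theta-Ju\|_\theta .\tag{2}$$
We suppose $\epsilon\le1$; any other fixed bound only changes constants. Let $\hat w_\theta$ be any minimizer in the first problem. It need not be continuous in $\theta$.

The choice $\kappa=0$ gives the $\epsilon$ of Tian et al. (2023). Nothing is assumed about $\zeta$, and Lemma C.2 shows that it is always bounded.

Here is a situation in which $\zeta$ is small. Let $\mathsf K$ be a kernel with $|J(x)^TJ(x')-\mathsf K(x,x')|\le\tau$ for all $x,x'$. Suppose each $v^Th_\theta$ has the form $\sum_{x'}c(x')\mathsf K(\cdot,x')$ with $\|c\|_1\le\kappa/L$. Taking $u=\sum_{x'}c(x')J(x')$ gives $\zeta\le\kappa\tau/L$. For one hidden layer and the infinite-width tangent kernel, Hoeffding's inequality gives $\tau=\tilde O(m^{-1/2})$. This is a smoothness requirement on $h_\theta$, and it allows $\mathsf K$ to have arbitrarily small eigenvalues.

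### 2.5 The Mixing of Markov Chains

**Assumption 2.4** (Mixing and coverage). *There are $C_0$ and $\varrho<1$ such that, for all $\theta$, $s$ and $k\ge0$,*
$$\|(P'_\theta)^k(\cdot|s)-\mu'_\theta\|_1\le C_0\varrho^k,\qquad \mu'_\theta(s)>0,\qquad\nu(s)\le C_0\mu'_\theta(s).$$

This follows from Assumptions 2.8 and 2.9 of Tian et al. (2023), but requires no uniform lower bound on $\mu'_\theta$.

### 2.6 Norms and an Optional Eigenvalue Condition

The critic is evaluated with $\mathcal N_\theta(f)=\langle f,(I-\gamma P_\theta)f\rangle_\theta$. This is the mixture of the stationary norm and the Dirichlet semi-norm used by Ollivier (2018) and Liu & Olshevsky (2021). Jensen's inequality gives $\|P_\theta f\|_\theta\le\|f\|_\theta$, so
$$(1-\gamma)\|f\|_\theta^2\le\mathcal N_\theta(f)\le2\|f\|_\theta^2.\tag{3}$$

Let $\mathcal R$ be the span of the vectors $J(x)$. The next condition, of the type used by Ke et al. (2024), is needed only in Theorem 3.2.

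**Assumption 2.5** (Nonzero eigenvalues). *There is $\lambda>0$ with $\|Jz\|_\theta^2\ge\lambda\|z\|^2$ for all $\theta$ and all $z\in\mathcal R$.*

## 3 Our Main Results

The two losses are
$$\Delta_V=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla V^*_{\theta_t}\|^2,\qquad
\Delta_Q=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal N_{\theta_t}\big(Q(w_t)-Q^*_{\theta_t}\big).$$
Tian et al. (2023) compare the critic with $Q(\hat w_{\theta_t})$ instead, which changes $\Delta_Q$ by at most a factor of 2 and an additive $O(\epsilon^2)$.

Below, $C$ and $c$ are positive constants that depend only on $\gamma,r_{\max},L_\pi,L,\sigma_w,C_0,\varrho$. They have no further dependence on the number of states, actions or parameters.

**Theorem 3.1.** *Let Assumptions 2.1–2.4 hold and put $\mathcal E=\alpha/\beta+\beta+\epsilon^2+\eta^2$. For all $T\ge1$ and $0<\alpha\le\beta\le1$,*
$$\Delta_V\le C\Big[\frac1{\alpha T}+\mathcal E(\mathcal E+\zeta^2)\Big],\qquad\Delta_Q\le C\Big[\frac1{\alpha T}+\mathcal E\Big].$$
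*In particular, $\alpha=T^{-1/2}$ and $\beta=T^{-1/4}$ give*
$$\Delta_V\le C\big(T^{-1/2}+\epsilon^4+\zeta^4+\eta^4\big).$$

**Theorem 3.2.** *Let Assumptions 2.1–2.5 hold and put $\mathcal T=1/(\alpha T)+\beta$. There is $\rho>0$ such that the following hold whenever $\alpha\le\rho\beta$.*

1. *If $\kappa>0$, then*
$$\Delta_V\le C\big[\mathcal T+(\epsilon^2+\eta^2)(\epsilon^2+\eta^2+\zeta^2)\big],\qquad\Delta_Q\le C\big[\mathcal T+\epsilon^2+\eta^2\big].$$
2. *If $\kappa>0$, the vectors $J(x)$ are linearly independent, and $\epsilon+\eta\le\rho$, then $\Delta_V+\Delta_Q\le C\mathcal T$.*
3. *If $\kappa=0$ and $\mathcal R$ is the whole weight space, then $\Delta_V+\Delta_Q\le C[\mathcal T+\epsilon^2+\eta^2]$.*

*Here $C$ and $\rho$ may also depend on $\lambda$, and in parts 1 and 2 on $\kappa$. If both step-sizes are proportional to $T^{-1/2}$, then $\mathcal T=O(T^{-1/2})$.*

The product form of the floor in Theorem 3.1 cannot be improved.

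**Theorem 3.3.** *There is an absolute constant $c>0$ with the following property. For any $\bar\epsilon,\bar\eta,\bar\zeta\in[0,1]$, some instance satisfies Assumptions 2.1–2.4 with absolute constants, has $\epsilon\le\bar\epsilon$, $\eta\le\bar\eta$, $\zeta\le\bar\zeta$, and obeys*
$$\Delta_V\ge c\,(\bar\epsilon^2+\bar\eta^2)(\bar\epsilon^2+\bar\eta^2+\bar\zeta^2)$$
*for all $T$ and all $0<\alpha\le\beta\le1$. Moreover, for each $m\ge100$ there is an instance whose critic is a smooth one-hidden-layer network of width $m$ such that, with probability at least $c$ over its Gaussian initialization, $\epsilon=\zeta=0$ and $\Delta_V\ge cm^{-2}$.*

We now compare these statements with the theorem of Tian et al. (2023).

- **Error floor.** Whatever the value of $\zeta$, the floor drops from $O(\epsilon)+\tilde O(m^{-1/2})$ to $O(\epsilon^2)+\tilde O(m^{-1})$. When $\zeta=O(\epsilon+\eta)$, it drops to $O(\epsilon^4)+\tilde O(m^{-2})$. In the overparameterized case of Theorem 3.2(2), it disappears at finite width.

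- **State regularity.** Their injectivity hypothesis (Assumption 2.7) enters through the inequality $\mathcal N_\theta(Q(w)-Q(\hat w_\theta))\ge\lambda_{\min}\|w-\hat w_\theta\|^2$ (their Lemma C.3). Letting $w\to\hat w_\theta$ gives
$$\|\nabla_wQ(\hat w_\theta)z\|_\theta^2\ge\tfrac12\lambda_{\min}\|z\|^2\quad\text{for all }z.\tag{4}$$
Summing over an orthonormal basis shows that $\lambda_{\min}$ is at most $2(L+\eta)^2$ divided by the number of weights. It therefore cannot stay fixed as $m$ grows. Theorem 3.1 involves no such constant.

- **The earlier setting.** If $\eta^2\le\lambda_{\min}/8$, then (4) gives Assumption 2.5 on the whole weight space with $\lambda=\lambda_{\min}/8$. For larger $\eta$, the conclusion of Theorem 3.2(3) is trivial because the losses are bounded. So under their hypotheses and with proportional steps, both losses are $O(T^{-1/2}+\epsilon^2)+\tilde O(1/m)$. A Lipschitz score and a restriction on $\alpha/\beta$ are also needed in their argument (Lemmas C.12 and G.1).

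- **Smoothness.** We do not need bounded derivatives of $\theta\mapsto\hat w_\theta$ (their Assumption 2.6). We also allow ReLU networks, for which $\eta^4=\tilde O(m^{-2/3})$.

- **Limitations.** Without Assumption 2.5, the steps that give the actor the rate $T^{-1/2}$ give the critic only $T^{-1/4}$. If $\zeta$ is also of order one, Theorem 3.1 reaches the floor $\epsilon^2+\eta^2$ at rate $T^{-1/3}$, with $\alpha=\beta^2=T^{-2/3}$. We do not claim that these two exponents are optimal, since Theorem 3.3 concerns only the floor.

## 4 Tools in Our Analysis

### 4.1 Duality

Define the Bellman residual, the mean actor direction, and the mean critic direction in tangent features:
$$\bar\delta(w,\theta)=r+\gamma P_\theta Q(w)-Q(w)=-(I-\gamma P_\theta)\big(Q(w)-Q^*_\theta\big),$$
$$\bar g(w,\theta)=\sum_x\phi_\theta(x)\psi_\theta(x)Q(x,w),\qquad G(w,\theta)=\sum_x\mu_\theta(x)J(x)\,\bar\delta(w,\theta)(x).$$
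Lemma C.1 shows that $v^T(\nabla V^*_\theta-\bar g)=\langle v^Th_\theta,\bar\delta\rangle_\theta$ for every $v$. Replacing $v^Th_\theta$ by its approximation $Ju$ from (2) gives
$$\|\bar g(w,\theta)-\nabla V^*_\theta\|\le\kappa\|G(w,\theta)\|+\zeta\|\bar\delta(w,\theta)\|_\theta.\tag{5}$$

For a linear critic at its fixed point, $G=0$ and the bound is a product of errors. This static observation is the classical duality argument for Galerkin methods (Giles & Süli (2002)). It is also related to the equivalence between least-squares TD and weight learning in Uehara et al. (2020). Our task is to make it work along noisy, projected, nonlinear iterates that follow a moving policy.

### 4.2 Telescoping the Critic Updates

Over $n$ steps the critic moves by at most $2\sigma_w$. Its average update is therefore $O(1/(n\beta))$ plus the contribution of the projection. The same telescoping underlies the averaging theory of Polyak & Juditsky (1992).

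Each projection step moves the critic closer to the interior point $\hat w_\theta$. The usual TD energy inequality thus bounds the total *length* of the projection steps by *squared* approximation errors. Interior points are used in this way for reflected processes in convex domains (Tanaka (1979)).

### 4.3 Small Gain over Windows

Like Olshevsky & Gharesifard (2023) and Tian et al. (2023), we close the loop with a small-gain argument. We apply it to the actor's displacement and its averaged bias over a window. The comparison weights stay fixed within each window, so they need no regularity in $\theta$.

## 5 Conclusion

For wide critics of any depth, the worst-case floor of projected AC is of order $(\epsilon^2+\eta^2)(\epsilon^2+\eta^2+\zeta^2)$. When the tangent features represent the adjoint function well, the actor's guarantee is the square of the critic's, and the rate $T^{-1/2}$ requires no eigenvalue assumption.

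# A Sketch of Proof

We examine the iterates on windows of $n$ consecutive steps. The algorithm itself does not use these windows.

*Step 1: Actor update.* Appendix D bounds $\Delta_V$ and the actor's displacement by the window average of its bias.

*Step 2: Critic update.* Appendix E bounds this averaged bias by the displacement plus a product of errors. Appendix F does the same under Assumption 2.5, on shorter windows.

*Step 3: Small gain.* The loop gain is $O((n\alpha)^2)$, so the two bounds can be combined when $n\alpha$ is a small constant. This is done in Appendix G.

Appendix H proves the lower bound.

# B Actor-Critic

Let $\mathcal F_j$ be generated by the initial conditions and the samples of iterations before $j$. Thus $w_j$ and $\theta_j$ are $\mathcal F_j$-measurable, and so is $s_j$ under Markov sampling. Write $O_j=(x_j,x'_j)$ and express (1) as
$$w_{j+1}=w_j+\beta f_j-p_j,\qquad\theta_{j+1}=\theta_j-\alpha g_j,$$
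where $f_j=\delta_j\nabla_wQ(x_j,w_j)$ and $p_j$ is the vector removed by the projection.

Let $\bar\delta_j,\bar g_j,G_j$ be the quantities of Section 4.1 at $(w_j,\theta_j)$. Then $\mathbb E[g_j|\mathcal F_j]=\bar g_j$ and $\mathbb E[\delta_j|\mathcal F_j,x_j]=\bar\delta_j(x_j)$. Set
$$E_j=Q(w_j)-Q^*_{\theta_j},\qquad d_j=\|\bar\delta_j\|_{\theta_j}\le2\|E_j\|_{\theta_j},\qquad b_j=\bar g_j-\nabla V^*_{\theta_j}.$$

For the analysis we let the recursion continue past time $T$. In the window of length $n$ starting at $t$, the symbol $\sum_{j<t+k}$ means $\sum_{j=t}^{t+k-1}$, and
$$D_j=\|\theta_j-\theta_t\|,\qquad U_t=\max_{0\le k\le n}\mathbb E D_{t+k}^2,\qquad B_t=\max_{0\le k\le n}\mathbb E\Big\|\frac1n\sum_{j<t+k}b_j\Big\|^2 .$$
Let $\bar U$ and $\bar B$ be the averages of $U_t$ and $B_t$ over $0\le t<T$.

Every index $j$ with $n-1\le j<T$ lies in $n$ of these windows. Hence any sequence with $0\le y_j\le C$ satisfies
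$$\frac1T\sum_{t=0}^{T-1}y_t\le\frac1T\sum_{t=0}^{T-1}\frac1n\sum_{j<t+n}y_j+\frac{Cn}T.\tag{6}$$
No constant below depends on $n$ or $t$.

# C Auxiliary Lemmas

## C.1 The Duality Identity

**Lemma C.1.** *For all $w$ and $\theta$,*
$$\nabla V^*_\theta-\bar g(w,\theta)=\sum_x\nabla\phi_\theta(x)\,\bar\delta(w,\theta)(x).$$

*Proof.* The occupation measure satisfies
$$\phi_\theta(s',a')=\pi_\theta(a'|s')\Big[\nu(s')+\gamma\sum_x\phi_\theta(x)P_{\rm env}(s'|x)\Big].$$
Differentiating gives
$$\nabla\phi_\theta(x')=\phi_\theta(x')\psi_\theta(x')+\gamma\sum_x\nabla\phi_\theta(x)P_\theta(x'|x).\tag{7}$$
Multiply by $Q(x',w)$ and sum over $x'$ to get $\bar g=\sum_x\nabla\phi_\theta(x)[(I-\gamma P_\theta)Q(w)](x)$. Subtract this from $\nabla V^*_\theta=\sum_x\nabla\phi_\theta(x)r(x)$. $\square$

## C.2 Boundedness and Smoothness

For vector-valued $F$, let $\|F\|_1=\sum_x\|F(x)\|$. In this subsection, matrices carry the maximum absolute row sum norm. Let $Z_\theta=(I-P'_\theta+\mathbf 1\mu_\theta'^{\,T})^{-1}$.

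**Lemma C.2.** *The following functions of $\theta$ are bounded by $C$ and are $C$-Lipschitz: $P_\theta$, $P'_\theta$ and $Z_\theta$; $\mu_\theta$, $\phi_\theta$ and $\nabla\phi_\theta$ in $\|\cdot\|_1$; $Q^*_\theta$ in $\|\cdot\|_\infty$; and $\nabla V^*_\theta$. Moreover, $\|h_\theta(x)\|\le C$, and $|Q(x,w)|\le C$ on $W$.*

*Proof.* Since $\sum_a\|\nabla\pi_\theta(a|s)\|\le L_\pi$, both transition matrices are Lipschitz. The matrix $(I-\gamma P_\theta)^{-1}$ has norm at most $1/(1-\gamma)$, and it is Lipschitz by the identity $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$. This proves the claims for $Q^*_\theta$ and $\phi_\theta$.

By (7), $\nabla\phi_\theta$ is obtained by multiplying $\phi_\theta\psi_\theta$ on the right by the same matrix. The claims for $\nabla\phi_\theta$ and $\nabla V^*_\theta$ follow.

The expansion $Z_\theta=I+\sum_{k\ge1}[(P'_\theta)^k-\mathbf 1\mu_\theta'^{\,T}]$ and Assumption 2.4 bound $Z_\theta$. The identity
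$$(\mu'_{\theta_1}-\mu'_{\theta_2})^T=\mu_{\theta_1}'^{\,T}(P'_{\theta_1}-P'_{\theta_2})Z_{\theta_2}$$
shows that $\mu'_\theta$, and hence $\mu_\theta$, is Lipschitz. The identity for inverses then applies to $Z_\theta$.

Coverage gives $\Pr_\theta(x_k=x)\le C_0\mu_\theta(x)$ for all $k$. Differentiating the probability of each path gives $\|\nabla\Pr_\theta(x_k=x)\|\le(k+1)L_\pi\Pr_\theta(x_k=x)$. Thus $\|h_\theta(x)\|\le C_0L_\pi/(1-\gamma)^2$.

Finally, $Q(x,\cdot)$ is $(L+1)$-Lipschitz on $W$, and $|Q(x,\hat w_\theta)|\le r_{\max}/(1-\gamma)+1$. $\square$

In particular, $\zeta$, $\Delta_V$, $\Delta_Q$, $\|f_j\|$, $\|g_j\|$ and $\|\bar\delta_j\|_\infty$ are at most $C$. The pair $(w_j,\theta_j)$ moves by at most $C\beta$ per step.

## C.3 Markov Sampling Noise

Call $(N_k)_{0\le k\le n}$ a *noise sum* if it is the sum of two parts: an $(\mathcal F_{t+k})$-martingale started at zero with increments bounded by $C$, and a remainder bounded by $C(1+n\beta)$. Every noise sum satisfies
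$$\frac{\|\mathbb EN_k\|}n\le C\Big(\frac1n+\beta\Big),\qquad\frac{\mathbb E\|N_k\|^2}{n^2}\le C\Big(\frac1n+\beta^2\Big).\tag{8}$$
The next lemma is the standard Poisson equation decomposition (Benveniste et al. (1990)).

**Lemma C.3.** *Let $F(O,z)$ be a scalar or vector function that is bounded by $C$ and $C$-Lipschitz in $z=(w,\theta)$. It may depend on $\mathcal F_t$. Let $\bar F(z)$ be its mean when $O$ is a stationary transition of $\pi_\theta$. Then $\sum_{j<t+k}[F(O_j,z_j)-\bar F(z_j)]$ is a noise sum.*

*Proof.* Under i.i.d. sampling, the summands are bounded martingale differences.

Under Markov sampling, let $F_1(s,z)$ be the mean of $F(O,z)$ given that $O$ starts at $s$. Let $\hat F(\cdot,z)=Z_\theta F_1(\cdot,z)$. By Lemma C.2, $\hat F$ is bounded and Lipschitz in $z$, and it solves $\hat F-P'_\theta\hat F=F_1-\bar F$. The $j$th summand therefore equals
$$\begin{aligned}&[F(O_j,z_j)-F_1(s_j,z_j)]+[\hat F(s_{j+1},z_j)-(P'_{\theta_j}\hat F)(s_j,z_j)]\\&\quad+[\hat F(s_j,z_j)-\hat F(s_{j+1},z_{j+1})]+[\hat F(s_{j+1},z_{j+1})-\hat F(s_{j+1},z_j)].\end{aligned}$$
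The first two brackets are bounded martingale differences. The third telescopes, and the fourth has norm at most $C\beta$. $\square$

## C.4 Properties of the Critic Update

**Lemma C.4.** *Let $\kappa'\ge0$, let $\bar w$ be $\mathcal F_t$-measurable with $\|\bar w-w_0\|\le\sigma_w-\kappa'$, and put $e_j=w_j-\bar w$. There are noise sums $N,N',N''$ such that, for all $k\le n$,*
$$\frac{\|e_{t+k}\|^2-\|e_t\|^2}{2\beta}+\frac{\kappa'}\beta\sum_{j<t+k}\|p_j\|\le\sum_{j<t+k}\big(e_j^TG_j+\eta\|e_j\|d_j\big)+Cn\beta+N_k,\tag{9}$$
$$\Big\|\sum_{j<t+k}G_j\Big\|\le\frac{2\sigma_w}\beta+\sum_{j<t+k}\Big(\frac{\|p_j\|}\beta+\eta d_j\Big)+\|N'_k\|+|N''_k|.\tag{10}$$

*Proof.* If $p_j\ne0$, then $w_{j+1}$ lies on the boundary of $W$ and $p_j$ points along $w_{j+1}-w_0$. Hence
$$p_j^Te_{j+1}\ge\sigma_w\|p_j\|-(\sigma_w-\kappa')\|p_j\|=\kappa'\|p_j\|.$$
Squaring the identity $e_{j+1}+p_j=e_j+\beta f_j$ now gives
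$$\|e_{j+1}\|^2+2\kappa'\|p_j\|\le\|e_j\|^2+2\beta e_j^Tf_j+C\beta^2.\tag{11}$$

Let $H_j=\nabla_wQ(x_j,w_j)-J(x_j)$, so that $\|H_j\|\le\eta$. Decompose
$$f_j-G_j=[\delta_jJ(x_j)-G_j]+[\delta_j-\bar\delta_j(x_j)]H_j+\bar\delta_j(x_j)H_j.\tag{12}$$
By Lemma C.3, the first term adds up to a noise sum, and so does its inner product with $e_j$. The second term and its inner product with $e_j$ are bounded martingale differences.

For the third term, apply Lemma C.3 to the functions $|\bar\delta(w,\theta)(x)|$ and $\|w-\bar w\|\,|\bar\delta(w,\theta)(x)|$. Their stationary means at time $j$ are at most $d_j$ and $\|e_j\|d_j$. So, up to noise sums, the norms of the third terms add up to at most $\eta\sum d_j$, and their inner products with $e_j$ add up to at most $\eta\sum\|e_j\|d_j$.

Summing (11) and using (12) proves (9). For (10), combine (12) with the identity $\beta\sum_{j<t+k}f_j=w_{t+k}-w_t+\sum_{j<t+k}p_j$. $\square$

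# D Actor Update Analysis

**Lemma D.1.** *There is a constant $a_0\in(0,1]$ such that, if $a=n\alpha\le a_0$, then*
$$\Delta_V\le C\Big(\frac1{\alpha T}+\frac1n+\bar B\Big),\qquad\bar U\le Ca^2\Big(\frac1{\alpha T}+\frac1n+\bar B\Big).$$

*Proof.* Put $v_t=\mathbb E\|\nabla V^*_{\theta_t}\|^2$ and $Y_k=\frac1n\sum_{j<t+k}(g_j-\nabla V^*_{\theta_t})$. Then
$$\theta_{t+k}-\theta_t=-a\big(\tfrac kn\nabla V^*_{\theta_t}+Y_k\big).$$
Each summand of $Y_k$ consists of the martingale difference $g_j-\bar g_j$, the bias $b_j$, and a difference of gradients of norm at most $CD_j$. Therefore
$$\mathbb E\|Y_k\|^2\le C(1/n+B_t+U_t).\tag{13}$$
It follows that $U_t\le Ca^2(v_t+1/n+B_t+U_t)$. For small $a_0$ the last term can be absorbed, and averaging over $t$ gives
$$\bar U\le Ca^2(\Delta_V+1/n+\bar B).\tag{14}$$

Take $a_0$ also below the reciprocal of the Lipschitz constant of $\nabla V^*$. Smoothness gives
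$$\begin{aligned}V^*_{\theta_{t+n}}-V^*_{\theta_t}&\le-a(\nabla V^*_{\theta_t})^T(\nabla V^*_{\theta_t}+Y_n)+\frac a2\|\nabla V^*_{\theta_t}+Y_n\|^2\\&=-\frac a2\|\nabla V^*_{\theta_t}\|^2+\frac a2\|Y_n\|^2.\end{aligned}$$
Summed over $0\le t<T$, the left side telescopes to a quantity of absolute value at most $Cn$. With (13), we obtain
$$\Delta_V\le C\Big(\frac1{\alpha T}+\frac1n+\bar B+\bar U\Big).$$
Insert (14), and decrease $a_0$ so that $\Delta_V$ can be absorbed. This proves the first claim. The second then follows from (14). $\square$

# E Critic Update Analysis without an Eigenvalue Condition

**Lemma E.1.** *Suppose $n\alpha\le1$, and let $\mathcal E_n=1/(n\beta)+\beta+\epsilon^2+\eta^2$. For every $t$,*
$$\frac1n\sum_{j<t+n}\mathbb E\|E_j\|_{\theta_j}^2\le C(\mathcal E_n+U_t),\qquad B_t\le C\big[\mathcal E_n(\mathcal E_n+\zeta^2)+U_t\big].$$

*Proof.* Define the random variables
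$$\mathcal A=\frac1n\sum_{j<t+n}\|E_j\|_{\theta_j}^2,\qquad\mathcal P=\frac\kappa{n\beta}\sum_{j<t+n}\|p_j\|,\qquad\mathcal D=\frac1n\sum_{j<t+n}D_j^2 .$$
We have $\mathcal D\le C$ and $\mathbb E\mathcal D\le U_t$. Also, $1/n=\beta\cdot\frac1{n\beta}\le\min\{\mathcal E_n,\mathcal E_n^2\}$.

*Step 1: The critic error and the projection.* Apply Lemma C.4 with $\bar w=\hat w_{\theta_t}$ and $\kappa'=\kappa$. Assumption 2.3, the definition of $\epsilon$, and the Lipschitz continuity of $Q^*_\theta$ give
$$\|Je_j-E_j\|_\infty\le C(\eta+\epsilon+D_j).$$
We have $e_j^TG_j=\langle Je_j,\bar\delta_j\rangle_{\theta_j}$ and $\langle E_j,\bar\delta_j\rangle_{\theta_j}=-\mathcal N_{\theta_j}(E_j)$. By (3) and Young's inequality,
$$\begin{aligned}e_j^TG_j+\eta\|e_j\|d_j&\le-(1-\gamma)\|E_j\|_{\theta_j}^2+C(\eta+\epsilon+D_j)\|E_j\|_{\theta_j}\\&\le-\frac{1-\gamma}2\|E_j\|_{\theta_j}^2+C(\eta^2+\epsilon^2+D_j^2).\end{aligned}$$
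Substitute this into (9) with $k=n$ and divide by $n$. Since $\|e_t\|\le2\sigma_w$,
$$\frac{1-\gamma}2\mathcal A+\mathcal P\le C(\mathcal E_n+\mathcal D)+\frac{N_n}n.$$
This holds on every sample path, and both terms on the left are nonnegative. Taking first and second moments, and using (8) and $\mathcal D^2\le C\mathcal D$, gives
$$\mathbb E\mathcal A\le C(\mathcal E_n+U_t),\qquad\mathbb E\mathcal P^2\le C(\mathcal E_n^2+U_t).\tag{15}$$
The first claim follows.

*Step 2: The summed bias.* Fix a sample path and a unit vector $v$. By (2), we can write $v^Th_{\theta_t}=Ju+\ell$ with $\|u\|\le\kappa$ and $\|\ell\|_{\theta_t}\le\zeta$. Lemma C.2 gives $\|\ell\|_\infty\le C$.

By Lemma C.1 and the Lipschitz continuity of $\nabla\phi_\theta$ and $\mu_\theta$,
$$-v^Tb_j=\langle v^Th_{\theta_t},\bar\delta_j\rangle_{\theta_t}+O(D_j)=u^TG_j+\langle\ell,\bar\delta_j\rangle_{\theta_t}+O(D_j).$$
Let $\underline\mu=\min\{\mu_{\theta_t},\mu_{\theta_j}\}$ pointwise. The Cauchy–Schwarz inequality with respect to $\underline\mu$ gives
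$$|\langle\ell,\bar\delta_j\rangle_{\theta_t}|\le\sum_x\underline\mu(x)|\ell(x)\bar\delta_j(x)|+C\|\mu_{\theta_t}-\mu_{\theta_j}\|_1\le\zeta d_j+CD_j .$$
The vector $u$ does not depend on $j$. We may therefore sum over $j$ first and then maximize over $v$:
$$\Big\|\sum_{j<t+k}b_j\Big\|\le\kappa\Big\|\sum_{j<t+k}G_j\Big\|+\sum_{j<t+k}(\zeta d_j+CD_j).$$

*Step 3: Telescoping.* Insert (10), divide by $n$, and apply Cauchy–Schwarz to the sums of $d_j$ and $D_j$:
$$\Big\|\frac1n\sum_{j<t+k}b_j\Big\|\le\mathcal P+C\Big[\frac1{n\beta}+(\zeta+\eta)\sqrt{\mathcal A}+\sqrt{\mathcal D}+\frac{\|N'_k\|+|N''_k|}n\Big].$$
Square this and take expectations. By (8) and (15),
$$B_t\le C\big[\mathcal E_n^2+(\zeta^2+\eta^2)(\mathcal E_n+U_t)+U_t\big].$$
The second claim follows because $\eta^2\le\mathcal E_n$ and $\zeta^2+\eta^2\le C$. $\square$

# F Critic Update Analysis under the Eigenvalue Condition

In this appendix Assumption 2.5 holds, and constants may depend on the quantities allowed in Theorem 3.2. To treat its three parts together, define

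| | Part 1 | Part 2 | Part 3 |
|---|---|---|---|
| $\varsigma$ | $\epsilon+\eta$ | $0$ | $\epsilon+\eta$ |
| $\omega$ | $0$ | $0$ | $\epsilon+\eta$ |

Let $\Pi$ be the orthogonal projector onto $\mathcal R$, and define
$$M_\theta z=\sum_x\mu_\theta(x)J(x)\,[(I-\gamma P_\theta)Jz](x).$$
Then $M_\theta=\Pi M_\theta\Pi$, its operator norm is at most $2L^2$, and
$$z^TM_\theta z=\mathcal N_\theta(Jz)\ge(1-\gamma)\lambda\|\Pi z\|^2.\tag{16}$$
In particular, $M_\theta$ has a bounded inverse on $\mathcal R$. Assumption 2.3 gives, for $w,w'\in W$,
$$\|G(w',\theta)-G(w,\theta)+M_\theta(w'-w)\|\le2L\eta\|w'-w\|.\tag{17}$$

**Lemma F.1.** *Suppose $\epsilon+\eta$ is below a sufficiently small constant. Fix $w\in W$ and $\theta$, and write $G=G(w,\theta)$. Then*
$$\|Q(w)-Q^*_\theta\|_\theta\le C(\|G\|+\varsigma).\tag{18}$$
*Moreover, there is $\bar w\in W$ with*
$$\|w-\bar w\|\le C(\|G\|+\omega),\qquad\|G+M_\theta(w-\bar w)\|\le C\omega.\tag{19}$$

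*Proof.* Since $\|G(\hat w_\theta,\theta)\|\le2L\epsilon$, inequality (17) gives
$$\|G+M_\theta(w-\hat w_\theta)\|\le C(\epsilon+\eta).\tag{20}$$
By (16), $\|\Pi(w-\hat w_\theta)\|\le C(\|G\|+\epsilon+\eta)$. We also have
$$\|Q(w)-Q^*_\theta\|_\infty\le L\|\Pi(w-\hat w_\theta)\|+2\sigma_w\eta+\epsilon.$$
This proves (18) in parts 1 and 3. In part 3 we have $\Pi=I$, so $\bar w=\hat w_\theta$ satisfies (19).

In part 2, linear independence lets us write $E=Q(w)-Q^*_\theta$ as $Jz$ with $z\in\mathcal R$. Then
$$(1-\gamma)\|E\|_\theta^2\le\mathcal N_\theta(E)=-z^TG\le\lambda^{-1/2}\|E\|_\theta\|G\|,$$
which is (18) with $\varsigma=0$.

It remains to prove (19) when $\kappa>0$. We use the interior-point argument of Robinson (1975). Let $z\in\mathcal R$ solve $M_\theta z=G$, so that $\|z\|\le C\|G\|$. By (16) and (20),
$$\|\Pi(w+z-\hat w_\theta)\|\le C(\epsilon+\eta)\le\kappa/2.$$
The point $w^\circ=\hat w_\theta+\Pi(w+z-\hat w_\theta)$ is therefore within $\sigma_w-\kappa/2$ of $w_0$. It has the same projection onto $\mathcal R$ as $w+z$. Set
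$$\bar w=(1-\tau)(w+z)+\tau w^\circ,\qquad\tau=\frac{\|z\|}{\|z\|+\kappa/2}.$$
Then $\|\bar w-w_0\|\le\sigma_w+(1-\tau)\|z\|-\tau\kappa/2=\sigma_w$. Next, $\Pi(\bar w-w)=z$, so $G+M_\theta(w-\bar w)=0$. Finally, $\|\bar w-w\|\le\|z\|+2\sigma_w\tau\le(1+4\sigma_w/\kappa)\|z\|$. $\square$

**Lemma F.2.** *There is a constant $\Lambda\ge1$ such that, if $n=\lceil\Lambda/\beta\rceil$ and $\epsilon+\eta$ is below a sufficiently small constant, then*
$$\bar B\le C(Y+\bar U),\qquad\Delta_Q\le C(Y+\bar U+\varsigma^2),$$
*where $Y=1/(\beta T)+\beta+\omega^2+\varsigma^2(\eta^2+\zeta^2)$.*

*Proof.* Until $\Lambda$ is chosen, no constant depends on it. Note that $\Lambda\le n\beta\le2\Lambda$ and $1/n\le\beta$.

In the window starting at $t$, take $\bar w$ from Lemma F.1 at $(w_t,\theta_t)$, and put $e_j=w_j-\bar w$. By (17), (19) and the Lipschitz continuity of $G$ in $\theta$,
$$G_j=-M_{\theta_t}e_j+\xi_j,\qquad\xi_j\in\mathcal R,\qquad\|\xi_j\|\le C\big(D_j+\omega+\eta\|e_j\|+\eta\|e_t\|\big).$$
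Using (16), Young's inequality, and $\|G_j\|\le2L^2\|\Pi e_j\|+\|\xi_j\|$, we get
$$e_j^TG_j\le-(1-\gamma)\lambda\|\Pi e_j\|^2+\|\Pi e_j\|\|\xi_j\|\le-2c\|G_j\|^2+C\|\xi_j\|^2 .$$
Young's inequality and (18) also give
$$\eta\|e_j\|d_j\le\frac{\|e_j\|^2}{16\Lambda}+C\Lambda\eta^2(\|G_j\|^2+\varsigma^2).$$

Let $R_t=\max_{0\le k\le n}\mathbb E\|e_{t+k}\|^2$. Require $\Lambda\eta^2$ to be so small that the coefficient $C\Lambda\eta^2$ above is at most $c$, and that the terms of $C\,\mathbb E\|\xi_j\|^2$ containing $\eta^2$ total at most $R_t/(16\Lambda)$. Take expectations in (9) with $\kappa'=0$ and divide by $n$. For all $k\le n$, we obtain
$$\frac{\mathbb E\|e_{t+k}\|^2}{4\Lambda}+\frac cn\sum_{j<t+k}\mathbb E\|G_j\|^2\le\frac{R_t}{8\Lambda}+I_t,\tag{21}$$
where, by (8) and (19),
$$I_t=\frac C\Lambda\mathbb E\|G_t\|^2+C\big(\beta+U_t+\omega^2+\Lambda\eta^2\varsigma^2\big).$$
Maximizing the first term of (21) over $k$ gives $R_t/(8\Lambda)\le I_t$. The case $k=n$ then gives $\frac cn\sum_{j<t+n}\mathbb E\|G_j\|^2\le2I_t$.

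Let $\Gamma$ be the average of $\frac1n\sum_{j<t+n}\mathbb E\|G_j\|^2$ over $0\le t<T$. By (6),
$$\Gamma\le\frac{C_2}\Lambda\Big(\Gamma+\frac{Cn}T\Big)+C\big(\beta+\bar U+\omega^2+\Lambda\eta^2\varsigma^2\big)$$
for some constant $C_2$. Choose $\Lambda=\max\{1,2C_2\}$. This yields $\Gamma\le C(Y+\bar U)$.

By (5) and (18), $\|b_j\|\le C(\|G_j\|+\zeta\varsigma)$. Jensen's inequality then gives $\bar B\le C(\Gamma+\zeta^2\varsigma^2)$, which is the first claim. By (3), (6) and (18), $\Delta_Q\le C(\Gamma+n/T+\varsigma^2)$, which is the second. $\square$

# G Small Gain Analysis

## G.1 Closing the Loop

**Lemma G.1.** *For each constant $C_1$ there is a constant $a_1\in(0,a_0]$ with the following property. If $Y\ge0$, $n\alpha\le a_1$ and $\bar B\le C_1(Y+\bar U)$, then*
$$\Delta_V+\bar U\le C\Big(\frac1{\alpha T}+\frac1n+Y\Big).$$

*Proof.* Substitute the bound on $\bar B$ into the second inequality of Lemma D.1. The coefficient of $\bar U$ on the right is at most $CC_1a_1^2$, which is below $1/2$ for small $a_1$. This bounds $\bar U$, and hence $\bar B$. The first inequality of Lemma D.1 then bounds $\Delta_V$. $\square$

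## G.2 Proof of Theorem 3.1

Take $C_1$ from Lemma E.1, and let $a_1$ be given by Lemma G.1. If $\alpha>a_1$, then $\mathcal E^2\ge4\alpha>4a_1$, and the theorem holds because both losses are bounded.

Otherwise, take $n=\lfloor a_1/\alpha\rfloor$. Then $a_1/2\le n\alpha\le a_1$, so $\mathcal E_n\le C\mathcal E$ and $1/n\le C\mathcal E^2$. Lemmas E.1 and G.1 give
$$\Delta_V+\bar U\le C\Big[\frac1{\alpha T}+\mathcal E(\mathcal E+\zeta^2)\Big].$$
By (3), (6) and the first claim of Lemma E.1, $\Delta_Q\le C(\mathcal E+\bar U+n/T)$. Since $\mathcal E+\zeta^2\le C$ and $n\le1/\alpha$, the bound on $\Delta_Q$ follows.

For $\alpha=T^{-1/2}$ and $\beta=T^{-1/4}$, we have $\mathcal E=2T^{-1/4}+\epsilon^2+\eta^2$. The last claim follows from $2\mathcal E\zeta^2\le\mathcal E^2+\zeta^4$. $\square$

## G.3 Proof of Theorem 3.2

Suppose first that $\epsilon+\eta$ exceeds the threshold in Lemma F.2. Then parts 1 and 3 hold because the losses are bounded. This case is excluded from part 2 by taking $\rho$ below the threshold.

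Otherwise, use the $n$ and $Y$ of Lemma F.2, and let $a_1$ be the corresponding constant in Lemma G.1. Since $n\alpha\le2\Lambda\alpha/\beta$, we have $n\alpha\le a_1$ once $\rho\le a_1/(2\Lambda)$. As $1/n\le\beta$ and $\alpha\le\beta$, Lemma G.1 gives
$$\Delta_V+\bar U\le C\big[\mathcal T+\omega^2+\varsigma^2(\eta^2+\zeta^2)\big].$$
Lemma F.2 then gives $\Delta_Q\le C[\mathcal T+\omega^2+\varsigma^2]$. Substituting the three choices of $(\varsigma,\omega)$ proves the three parts. $\square$

# H Proof of Theorem 3.3

Put $q=\max\{\bar\epsilon,\bar\eta\}/10$ and $y=\max\{q,\bar\zeta\}/80$. We may assume $q>0$. It suffices to prove $\Delta_V\ge cq^2y^2$.

*The MDP and the policy.* Let $S=\{-1,0,1\}$, $A=\{0,1\}$ and $\gamma=1/2$, with start state $1$. Regardless of the action, states $\pm1$ lead to $0$, and state $0$ leads to a uniformly random state. The stationary probabilities of $\pm1$ are $1/5$ each.

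The policy is uniform at state $0$. At states $\pm1$ it plays action $1$ with probability $\varpi(y\theta)$, where $\varpi(z)=\frac12+\frac14\tanh z$ and $\theta\in\mathbb R$. Let $\theta_0=0$.

We have $|\psi_\theta|\le y$ and $\nu\le5\mu'_\theta$, so the proof of Lemma C.2 gives $|h_\theta|\le20y$. Also, $h_\theta$ vanishes at state $0$, because neither the state process nor the policy at $0$ depends on $\theta$.

*The critic and the reward.* There is one weight $w_x$ for each of the four pairs $x=(s,a)$ with $s\ne0$. Set $Q(x,w)=q\sigma(w_x)$ for these pairs, and $Q=0$ at state $0$. Take $\sigma_w=7$ and $\kappa=1$. We use two families of instances.

- **Family I** ($\bar\epsilon\ge\bar\eta$). The reward is $q$ at $(1,1)$ and zero elsewhere. If $\bar\zeta\ge q$, take $\sigma\equiv0$ and $w_0=0$. Otherwise take $\sigma(z)=z$, and let $w_0$ equal $-7$ at $(1,1)$ and zero elsewhere. Then $\eta=0$ and $\epsilon\le7q+2q\le\bar\epsilon$.

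- **Family II** ($\bar\epsilon<\bar\eta$). The reward is $r(s,a)=qs(1+a)$. By symmetry $P_\theta r=0$, so $Q^*_\theta=r$. Take $\sigma(z)=z|z|/2$ on $[-8,8]$, continued linearly as a $C^1$ function. If $\bar\zeta\ge q$, take $w_0=0$. Otherwise take any $w_0$ with $s\,w_{0,(s,a)}\in[-1,-\frac12]$ for all four pairs. The weights $\hat w_{(s,0)}=s\sqrt2$ and $\hat w_{(s,1)}=2s$ represent $r$ exactly and lie within distance $6$ of $w_0$. Hence $\epsilon=0$. Since $\sigma'$ is 1-Lipschitz, we can take $\eta=7q\le\bar\eta$.

In both families,
$$\nabla V^*_\theta\ge qy\,\varpi'(y\theta).\tag{22}$$
Indeed, in Family II we have $V^*_\theta=q(1+\varpi(y\theta))$. In Family I, $V^*_\theta$ is $q\varpi(y\theta)$ times the discounted occupation of state $1$, which is a constant of at least one.

*The case $\bar\zeta\ge q$.* Here $\zeta\le20y\le\bar\zeta$. The critic and its gradient vanish at $w_0$, so neither $w_t$ nor $\theta_t$ ever moves. By (22), $\Delta_V\ge q^2y^2/16$.

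*The case $\bar\zeta<q$.* Now $y=q/80$. For each of the four pairs, $J(x)$ is the corresponding coordinate vector times a number of at least $q/2$. Thus $h_\theta=Ju$ for some $u$ with all four entries at most $1/2$ in absolute value. Hence $\zeta=0$.

A visit to state $0$ leaves the weights unchanged. After any other pair, the next critic value is zero. In Family I, only $z=w_{(1,1)}$ ever moves. Including the projection, a visit to $(1,1)$ maps it to
$$\min\{0,\ z+\beta q^2(1-z)\}.$$
In Family II the projection is never active, and a visit to $x=(s,a)$ maps $z=sw_x\in[-1,0]$ to
$$z+\beta q^2\big(1+a+z^2/2\big)|z|.$$
In both families $z$ stays nonpositive, and each visit to $x$ multiplies $|w_x|$ by at most $1-\beta q^2$.

Under either sampling scheme, each of the four pairs is visited within any three consecutive steps with conditional probability at least $1/20$. Therefore
$$\sum_{t\ge0}\mathbb E\|w_t\|_1\le7\sum_{t\ge0}\Big(1-\frac{\beta q^2}{20}\Big)^{\lfloor t/3\rfloor}=\frac{420}{\beta q^2}.$$
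Since $|Q(x,w_t)|\le q\|w_t\|_1$, the actor update gives $|y\theta_{t+1}-y\theta_t|\le2\alpha y^2q\|w_t\|_1$. Consequently,
$$\mathbb E\sup_t|y\theta_t|\le840\,\frac\alpha\beta\,\frac{y^2}q\le\frac12 .$$
By Markov's inequality, with probability at least $1/2$ we have $|y\theta_t|\le1$ for all $t$. Then (22) gives $\Delta_V\ge\frac12\varpi'(1)^2q^2y^2$. This proves the first assertion.

*The network.* Consider $Q(x,w)=m^{-1/2}\sum_{i=1}^m\mathbf b_i\,\sigma(w_i^Tx)$, with the activation of Family II and $\mathbf b=(1,0,\dots,0)$. Encode the four pairs as the coordinate vectors of $\mathbb R^4$, and the pairs at state $0$ as the zero vector.

Only the first neuron ever moves, so this is the critic of Family II with $q=m^{-1/2}\le1/10$ and $\bar\zeta=0$. Its four standard Gaussian weights fall in the required intervals with a probability that is a positive absolute constant. On that event, $\epsilon=\zeta=0$ and $\Delta_V\ge cq^4=cm^{-2}$. $\square$
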